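# Band Structure of Spiking Neurons with Quadratic Coupling: Exact Firing-rate Equations and a Blow-up Threshold off the Lorentzian Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the dynamics of an infinite cluster of identical quadratic integrate-and-fire neurons coupled through $\kappa r^2$, where $r$ is the firing rate, for any smooth positive density on the voltage circle. The density defines a Hill equation with spectral parameter $\kappa$. In a band, the factor $(\pi^2-\kappa)^{1/2}$ of the Lorentzian theory becomes the Bloch wavenumber. Two firing-rate equations are then exact for networks of non-Lorentzian clusters with Lorentzian currents and suitably prepared initial states. In the $\ell$th gap, a cluster under constant positive input splits into $\ell$ groups that fire in turn. The edge of the spectrum is a threshold for finite-time blow-up. With Cauchy noise and bounded input, it remains the threshold for strongly depolarized compact mixtures of Lorentzians. The Lorentzian manifold of a noisy cluster attracts all compact mixtures if and only if $\kappa\le0$.

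*Introduction.—* Exact firing-rate equations (FREs) for quadratic integrate-and-fire (QIF) neurons rest on the Lorentzian ansatz [1], the counterpart of the Ott–Antonsen ansatz [2]. Pazó and Cestnik extended them to networks of clusters [3]. They chose the internal coupling $\kappa r^2$ because, for $\kappa<\pi^2$, the variable $v+i(\pi^2-\kappa)^{1/2}r$ of a Lorentzian cluster then obeys a complex Riccati equation.

Less is known about other voltage densities. Watanabe–Strogatz theory gives three nonlinear equations per cluster, which depend on an arbitrary function [4,5]. Pikovsky and Rosenblum applied it to hierarchical populations and recovered the Ott–Antonsen equations for uniformly distributed constants of motion [6]. Recent Lie-theoretic reductions cover many more units, but they do not in general solve the reduced equations [7,8]. With Cauchy noise, Pietras, Cestnik and Pikovsky obtained six equations and showed that the Lorentzian manifold is attracting as $t\to\infty$ [9]. This presupposes that the solution exists for all times.

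In this Letter we ask what the number $\pi^2$ in Ref. [3] stands for, and what replaces it when a cluster is not Lorentzian. It turns out to be a periodic potential, which is constant only for Lorentzians. Its spectrum determines the firing rate, the splitting of the cluster and the onset of blow-up.

Several of our tools are borrowed. Quantile functions, with the spike count as a clock, were used for pulse-coupled oscillators in Ref. [10]. The Schwarzian derivative of a quantile function appears as a Hill potential in Ref. [11], in a probabilistic setting. The Floquet theory is classical [12–14]. Proofs not given in the main text are in the Supplemental Material.

*Shape of a cluster.—* A cluster consists of infinitely many identical neurons,
$$\dot V=V^2+F(t),\qquad F=I(t)+\kappa r^2, \tag{1}$$
reset from $+\infty$ to $-\infty$. The input $I$ is locally integrable. The firing rate is $r=\lim_{|V|\to\infty}V^2\rho$, where $\rho$ is the voltage density. We assume throughout that the initial density is smooth and positive on the circle $\mathbb R\cup\{\infty\}$. That is, the angle $\alpha$ defined by $V=\cot\alpha$ has a smooth, positive, $\pi$-periodic density $P(\alpha)$.

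Let $W(s)$ be the voltage of the neuron of rank $s$, defined by $\int_{W(s)}^\infty\rho\,dV=s$ and extended with period 1. We call
$$p(s)=\frac12\left[\frac{W'''}{W'}-\frac32\left(\frac{W''}{W'}\right)^2\right]_{t=0} \tag{2}$$
the *shape* of the cluster. It is half a Schwarzian derivative, so Möbius maps of $W$ leave it unchanged. In particular it is smooth across the poles of $W$. A Lorentzian has $W=v+\pi r\cot\pi s$, and hence $p\equiv\pi^2$.

The flow $G_t$ of Eq. (1) is a Möbius map [5]. If $n(t)$ is the number of spikes emitted per neuron, then $W(s,t)=G_t[W(s+n,0)]$. The shape at time $t$ is therefore $p(s+n)$, and
$$W(s,t)=v+r\,\frac{\mathcal C_n(s)}{\mathcal S_n(s)}=\frac rs+v-\frac{r\,p(n)}3\,s+O(s^2). \tag{3}$$
Here $\mathcal C_n$ and $\mathcal S_n$ solve $\psi''+p(s+n)\psi=0$ with initial data $(1,0)$ and $(0,1)$. The first equality holds because two functions with the same Schwarzian differ by a Möbius map. The coefficient $v$ locates the tails, $\rho=r/(V-v)^2+O(V^{-4})$, and need not equal the mean voltage.

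We insert Eq. (3) into $\partial_tW=W^2+F+\dot n\,\partial_sW$. The orders $s^{-2}$, $s^{-1}$ and $s^0$ give
$$\dot n=r,\qquad \dot r=2rv,\qquad \dot v=v^2-[p(n)-\kappa]\,r^2+I. \tag{4}$$
Conversely, a solution of Eqs. (4) determines $F$ and hence a solution of Eq. (1). These are the Watanabe–Strogatz equations, written so that the only change from the Lorentzian FREs is $\pi^2\to p(n)$.

*Reduction to a complex Riccati ODE.—* Consider Hill's equation and its Riccati form for $m=-\psi'/\psi$:
$$\psi''+[p(s)-\kappa]\psi=0,\qquad m'=m^2+p(s)-\kappa. \tag{5}$$
Choose any solution with $\operatorname{Im}m>0$. It exists for all $s$, because real Möbius maps preserve the upper half-plane. Define
$$z=v+r\,m(n). \tag{6}$$
Then $\dot z=v^2-(p-\kappa)r^2+I+2rvm+r^2(m^2+p-\kappa)$, which is
$$\dot z=z^2+I(t). \tag{7}$$
Both the coupling and the shape have disappeared. They return only when the spike count is read off from $\operatorname{Im}z=\dot n\operatorname{Im}m(n)$:
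$$\theta(n(t))=\Theta(t),\qquad \theta(s)=\int_0^s\operatorname{Im}m,\qquad \Theta(t)=\int_0^t\operatorname{Im}z. \tag{8}$$
Equations (6)–(8) solve the cluster for every $\kappa$ and every input. The transformation of Ref. [3] is the constant solution $m=i(\pi^2-\kappa)^{1/2}$.

No other coupling $\phi(r)$ has this property. If a function $z(n,r,v)$ obeys Eq. (7) for all inputs, then $\partial_vz=1$. The terms linear in $v$ then force $z=v+rm(n)$. The remaining terms give $\phi(r)/r^2=m^2+p-m'$, so both sides are constant.

*Bands and gaps.—* We recall the standard facts about Eq. (5) [12]. Let $k(\kappa)$ be $\pi$ times the mean number of zeros per unit length of a real solution. There is a spectral edge $\kappa_c$ such that a positive solution exists for $\kappa\ge\kappa_c$, while $k>0$ for $\kappa<\kappa_c$. At $\kappa_c$ the positive solution is periodic.

Below $\kappa_c$, bands alternate with gaps. In a band there is a 1-periodic $m$ with $\operatorname{Im}m>0$, and $k=\int_0^1\operatorname{Im}m$ is the Bloch wavenumber. We count closed gaps as part of the bands. In the $\ell$th open gap $k=\ell\pi$, and there are real solutions $\psi_\pm$ equal to $e^{\pm\gamma s}$ times a periodic or antiperiodic function, with $\gamma>0$.

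We label each spike by the value $s$ of $n$ at which it occurs. Spike $s$ is emitted by the neuron of initial rank $s$ mod 1.

**Theorem 1.** *For a cluster of identical neurons:*

*(a) $0<\kappa_c\le\pi^2$, with equality only for Lorentzians. All open gaps lie in $\kappa<0$ and have $\ell\ge2$. Every non-Lorentzian density has at least one.*

*(b) If $\kappa<\kappa_c$, the solution exists for all $t\geq 0$, and $|n-\Theta/k|\le1+\pi/k$. For constant $I>0$ the mean firing rate is $\sqrt I/k(\kappa)$.*

*(c) If $\kappa\ge\kappa_c$ and $I>0$ is constant, $n$ diverges before the time $\pi/\sqrt I$.*

*(d) Let $\kappa$ lie in the $\ell$th open gap and let $I>0$ be constant. Let $\sigma_0<\sigma_1<\dots$ be the positive zeros of $\psi_+$, so that $\sigma_{j+\ell}=\sigma_j+1$. There is a $t_*$ such that, for each $\epsilon>0$, all spikes $s\in[\sigma_j+\epsilon,\sigma_{j+1}-\epsilon]$ occur at times $t_*+j\pi/\sqrt I+O(e^{-2\gamma j/\ell})$.*

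Across a gap the mean rate is thus independent of the inhibition. The cluster splits into $\ell$ groups that fire in turn, and their sizes are the nodal intervals of a Floquet solution. The voltages do not split: between volleys the density concentrates at a single point. The whole cluster approaches threshold together, and the group that fires first holds back the rest.

This happens arbitrarily close to the Lorentzian manifold. For $P=(1+\varepsilon\cos2\ell\alpha)/\pi$ with $\ell\ge2$, Eq. (2) gives $p=\pi^2+2\pi^2(\ell^2-1)\varepsilon\cos2\pi\ell s+O(\varepsilon^2)$. First-order perturbation theory places the edges of the $\ell$th gap at
$$\kappa=-\pi^2(\ell^2-1)(1\pm\varepsilon)+O(\varepsilon^2).$$
The couplings $\kappa=-3\pi^2,-8\pi^2,\dots$ are therefore resonances, which the Lorentzian FREs do not detect.

*Firing-rate equations for non-Lorentzian clusters.—* We now take the network of Ref. [3], with identical neurons inside each cluster. There are infinitely many clusters, and $\mathbb E$ denotes the average over them. Each receives the input $\eta+I(t)$. The current $\eta$ is Lorentzian with center $\eta_0$ and half-width $\delta>0$, and is independent of the initial density of the cluster.

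The global rate is $R=\mathbb E\,r$. The global voltage is $\mathcal V=\mathbb E\langle V\rangle$, where $\langle V\rangle$ is the principal-value mean in a cluster. The common input is $I=I_{\rm ext}(t)+JR$, with $I_{\rm ext}$ bounded.

Clusters may have different shapes. We assume that $\kappa$ lies in a band of each, and use a periodic $m$ in Eq. (6). We also assume that $p$, $m$, $1/\operatorname{Im}m$, $z(0)$ and $1/\operatorname{Im}z(0)$ are bounded uniformly over the clusters. Put
$$K^{-1}=\mathbb E\,k^{-1},\qquad \dot Z=Z^2+\eta_0+i\delta+I(t),\qquad \operatorname{Im}Z(0)>0. \tag{9}$$
We call an ensemble *phase-uniform* if it arises from an arbitrary ensemble of shapes by shifting $p$ and $m$ by a random $\sigma\in[0,1]$ with density $\operatorname{Im}m(\sigma)/k$. This makes the Bloch phase $\theta(\sigma)$ uniform on $[0,k]$.

**Theorem 2.** *Under these assumptions the network has a solution for all $t\ge0$ with $R$ locally integrable. Every such solution has the following properties.*

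*(a) If the ensemble is phase-uniform and all clusters start with $z(0)=Z(0)$, then $\mathcal V+iKR=Z$ at all times. Equivalently,*
$$\dot{\mathcal V}=\mathcal V^2-K^2R^2+\eta_0+JR+I_{\rm ext},\qquad \dot R=2\mathcal VR+\frac{\delta}{K}. \tag{10}$$

*(b) If instead the pair $(z(0),k)$ has a joint probability density, then for any $Z(0)$*
$$\int_t^{t+1}|\mathcal V+iKR-Z|\,dt'\to0\qquad(t\to\infty).$$

In case (b), the pair $(\operatorname{Re}Z,\operatorname{Im}Z/K)$ solves Eqs. (10) up to a forcing that tends to zero in the same sense.

Equations (10) are the FREs of Ref. [3] without internal heterogeneity, with $(\pi^2-\kappa)^{1/2}$ replaced by the harmonic mean of the Bloch wavenumbers. They hold even though no cluster need ever become Lorentzian. The mechanism in (b) is a dephasing of the kind discussed in Ref. [6], but here it does not erase the constants of motion. They survive in $K$, except at $\kappa=0$, where $k=\pi$ for every shape.

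*Noisy clusters.—* Finally we restore the parameter $\Delta>0$ of Ref. [3], for a single cluster with bounded input. It represents Cauchy noise, or Lorentzian currents assigned independently of the initial voltages.

For given $F$ the density evolves linearly, and Lorentzians remain Lorentzian [1,9]. We label a Lorentzian by $w=\text{center}+i\,(\text{half-width})$. A *compact mixture* is an average of Lorentzians over a probability measure $\mu$ with compact support in the open upper half-plane. Its components obey
$$\dot w=w^2+I+\kappa r^2+i\Delta,\qquad r=\frac1\pi\int\operatorname{Im}w\,d\mu. \tag{11}$$
We say that the cluster *relaxes* if the solution exists for all $t\ge0$ and the ratio of $\rho$ to a time-dependent Lorentzian tends to 1, uniformly in $V$ and exponentially fast.

**Theorem 3.** *Let $\Delta>0$, let $I$ be bounded, and let $\rho_0$ be a compact mixture with spectral edge $\kappa_c$.*

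*(a) If $\kappa\le0$, the cluster started from $\rho_0$ relaxes.*

*(b) Fix $\kappa$, and start from the depolarized density $\rho_0(V-b)$ with $b$ sufficiently large. If $\kappa<\kappa_c$, the cluster relaxes. If $\kappa>\kappa_c$, the rate $r$ becomes unbounded within a time $O(1/b)$.*

*(c) For every $\kappa>0$, some mixture of two Lorentzians blows up in finite time.*

Noise destroys the conservation of shape, yet the threshold in (b) does not depend on $\Delta$. Moreover, for $0<\kappa<\pi^2$ the Lorentzian manifold is not globally attracting, although no solution on it blows up.

Blow-up is familiar for excitatory neurons with a finite threshold [15]. With the threshold at infinity it was recently excluded in a model with linear coupling and Gaussian noise [16]. In the present model, arbitrarily weak quadratic excitation allows it.

*Conclusions.—* The quadratic coupling of Ref. [3] is solvable well beyond the ansatz for which it was chosen. The factor $(\pi^2-\kappa)^{1/2}$ is the dispersion relation of a constant potential. The restriction $\kappa<\pi^2$ is the corresponding spectral edge, and every other density has a lower one.

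Our results have three limits. Theorems 1 and 2 need identical neurons within each cluster, and by Theorem 3(a) the splitting is only transient when $\Delta>0$. We have not proved attraction to Eqs. (10) when all clusters share one value of $k$. The borderline case $\kappa=\kappa_c$ with noise also remains open.

---

# Supplemental Material

The letters $c$ and $C$ denote positive constants. We repeatedly use one identity. If $w_1,w_2$ solve $\dot w=w^2+F+i\Delta$ in the upper half-plane with $F$ real, then
$$D=\frac{|w_1-w_2|^2}{\operatorname{Im}w_1\operatorname{Im}w_2}\quad\text{obeys}\quad \dot D=-\Delta\left(\frac1{\operatorname{Im}w_1}+\frac1{\operatorname{Im}w_2}\right)D. \tag{S1}$$
The hyperbolic distance between $w_1$ and $w_2$ is $\operatorname{arccosh}(1+D/2)$.

## I. One cluster: proof of Theorem 1

### A. Location of the spectrum

Equation (3) at $t=0$ gives $W'=-r/\mathcal S_0^2$. Hence $\mathcal S_0^2$ is 1-periodic, and $\mathcal S_0$ changes sign exactly at the integers. So $\mathcal S_0$ is antiperiodic, and so is $\mathcal C_0=(W-v)\mathcal S_0/r$. The first gap is therefore closed and sits at $\kappa=0$, where $k=\pi$. It follows that $\kappa_c>0$ and that all other gaps lie in $\kappa<0$. If $p$ is constant, then $p=\pi^2$, and Eq. (3) describes a Lorentzian.

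Borg's theorem states that a real periodic potential with all gaps closed is constant [13]. This gives the last claim of (a).

For the bound on $\kappa_c$ we use an inequality from Ref. [14], and include its proof. For $0<\kappa<\kappa_c$, let $m$ be the periodic solution, $y=\operatorname{Im}m$ and $q=-\partial_\kappa m$. Then $y'=2y\operatorname{Re}m$ and $q'=2mq+1$, so $(q/y)'=2iq+1/y$. Integration over a period gives $-dk/d\kappa=\frac12\int_0^1y^{-1}$. Therefore
$$-\frac{d(k^2)}{d\kappa}=\int_0^1y\,\int_0^1\frac1y\ \ge1.$$
Since $k(0)=\pi$ and $k(\kappa_c)=0$, we get $\kappa_c\le\pi^2$. Equality forces $y$ to be constant, and then $m$ and $p$ are constant too.

### B. Global existence and blow-up

By Eqs. (6)–(8), the solution exists exactly as long as $\Theta(t)<\theta(\infty)$. The function $\psi=\exp(-\int_0^sm)=|\psi|e^{-i\theta}$ solves Hill's equation. The zeros of $\operatorname{Im}\psi$ are the points where $\theta\in\pi\mathbb Z$, so $\theta(s)/s\to k$.

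The value $\psi(s+1)$ is the image of $\psi(s)$ under a fixed real-linear map of determinant one. Hence $\theta(s+1)=\mathcal T(\theta(s))$ for an increasing homeomorphism $\mathcal T$ that commutes with the shift by $\pi$. The usual rotation-number estimate gives $|\theta(j)-jk|\le\pi$ for integers $j$. By monotonicity, $|\theta(s)-ks|\le\pi+k$.

For constant $I>0$, the function $u=\exp(-\int_0^tz)=|u|e^{-i\Theta}$ solves $\ddot u+Iu=0$. Thus
$$\Theta(t+\pi/\sqrt I)=\Theta(t)+\pi, \tag{S2}$$
which completes (b).

If $\kappa\ge\kappa_c$, Sturm's separation theorem shows that no nonzero real solution has two zeros. So $\theta(\infty)-\theta(-\infty)\le\pi$, and hence $\theta(\infty)<\pi$. With Eq. (S2) this proves (c).

### C. Gaps

Take $m=-\psi'/\psi$ with $\psi=\psi_++i\psi_-$, and normalize the Wronskian so that $\operatorname{Im}m=|\psi|^{-2}$. Then $\theta=-\arg\psi+\text{const}$, so $\theta(\sigma_j)=\theta(\sigma_0)+j\pi$. On $[\sigma_j+\epsilon,\sigma_{j+1}-\epsilon]$ we have $|\psi_-/\psi_+|\le C_\epsilon e^{-2\gamma s}$. There,
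$$\theta(s)=\theta(\sigma_0)+(j+\tfrac12)\pi+O(e^{-2\gamma j/\ell}).$$
Spike $s$ occurs at time $\Theta^{-1}(\theta(s))$, and $\Theta^{-1}$ is Lipschitz. Equation (S2) now gives (d).

At times bounded away from the volleys, $|\psi_+(n)|\le C|\psi_-(n)|$. So $r=|\psi(n)|^2\operatorname{Im}z\to0$, while $v=\operatorname{Re}z+\operatorname{Im}z\,\operatorname{Re}(\psi'\bar\psi)$ stays bounded. By Eq. (3) the voltages concentrate at $v$.

## II. The network: proof of Theorem 2

### A. Mean voltage of a cluster

Equation (3) gives $\langle V\rangle=v+rh(n)$, with $h(n)=\mathrm{PV}\!\int_0^1\mathcal C_n/\mathcal S_n\,ds$. The function $h$ is periodic and bounded in terms of $\sup|p|$.

We have $\mathcal C_n=(\partial_s-\partial_n)\mathcal S_n$, since both sides solve the same initial value problem. Also $\mathcal S_n(1-\epsilon)/\mathcal S_n(\epsilon)\to1$ as $\epsilon\to0$, by antiperiodicity. Therefore
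$$h(n)=-\frac d{dn}\int_0^1\log\frac{\mathcal S_n(s)}{\sin\pi s}\,ds,$$
and $h$ has zero mean. So does $\operatorname{Re}m=\frac12(\log\operatorname{Im}m)'$.

Using Eq. (6), we can write
$$\langle V\rangle+iKr=\operatorname{Re}z+\frac{iK}{k}\operatorname{Im}z+f(\Theta)\operatorname{Im}z, \tag{S3}$$
where
$$f(\theta(s))=\frac{h(s)-\operatorname{Re}m(s)+iK}{\operatorname{Im}m(s)}-\frac{iK}k.$$
The function $f$ is continuous, $k$-periodic and uniformly bounded. Since $d\theta=\operatorname{Im}m\,ds$, its mean vanishes.

### B. Average over the currents

Fix $I$, $z(0)$ and $t>0$, and put $\eta_p=\eta_0+i\delta$. We claim that
$$\mathbb E_\eta\,z(\eta,t)=z(\eta_p,t), \tag{S4}$$
with absolute convergence.

Write $z=-\dot u/u$, where $\ddot u+(\eta+I)u=0$ and $u(0)=1$. Then
$$\frac d{dt}\left(|u|^2\operatorname{Im}z\right)=|u|^2\operatorname{Im}\eta. \tag{S5}$$
For $\operatorname{Im}\eta\ge0$ this gives $|u\dot u|\ge\operatorname{Im}z(0)$, so $z$ is holomorphic there.

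With $\eta=\omega^2$, the Volterra equation for $u$ gives $u=\cos\omega t+O(e^{|\operatorname{Im}\omega|t}/|\omega|)$ and $\dot u=O(|\omega|e^{|\operatorname{Im}\omega|t})$. So $z=O(|\omega|)$ on the negative $\eta$ axis and on the arcs $|\omega|=j\pi/t$, for large integers $j$. On the positive axis we also use $|u|\ge c/\omega$, and find $|z|\le C\omega/(|\cos\omega t|+1/\omega)$. This is integrable against the Lorentzian weight $\omega^{-3}d\omega$. The residue theorem on these arcs yields Eq. (S4).

In a phase-uniform ensemble, the last term of Eq. (S3) becomes $f(\theta(\sigma)+\Theta)\operatorname{Im}z$, with $f$ taken from the unshifted shape. Its average over $\sigma$ is zero, because $z$ and $\Theta$ do not depend on $\sigma$. The other two terms average to $Z$ by Eq. (S4). This proves (a).

### C. Bounds on the closed loop

Lyapunov's inequality states that $\int_{t_1}^{t_2}|\eta+I|\ge4/(t_2-t_1)$ if a nonzero real solution $u$ vanishes at $t_1$ and $t_2$. Summing over consecutive zeros gives
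$$\Theta(t+T)-\Theta(t)\le\pi+\frac\pi2\left(T\int_t^{t+T}|\eta+I|\right)^{1/2}. \tag{S6}$$
Now $r\le C\dot\Theta$ and $\mathbb E|\eta|^{1/2}<\infty$. Hence $X=\int_t^{t+1}R$ satisfies $X\le C(1+\sqrt X)$. It follows that $\sup_t\int_t^{t+1}|I|\le C$ for every solution.

For existence, Eq. (S6) shows that the map $I\mapsto I_{\rm ext}+JR$ preserves a large ball of $L^1[0,T]$. The image of this ball is bounded in $L^\infty$, by Eq. (S4) and $|z|\le|\dot u|^2/\operatorname{Im}z(0)$.

If uniformly bounded inputs converge weakly, then $u$ and $\dot u$ converge uniformly for each $\eta$. Then $R$ converges pointwise, because $r\le C\operatorname{Im}z$ and the averages of these majorants converge by Eq. (S4). The Schauder–Tychonoff theorem gives a solution on $[0,T]$, and a diagonal argument gives one on $[0,\infty)$.

### D. Dephasing

At $\eta=\eta_p$, the bound on $I$ gives the standard estimate $|u(t)|^2+|\dot u(t)|^2\le C\int_{t-1}^t|u|^2$. With Eq. (S5), we get $\operatorname{Im}z\ge c(1+|z|^2)$ for $t\ge1$. All solutions of Eq. (9) thus stay in one compact subset of the half-plane. By Eq. (S1) they approach each other exponentially. So the average of the first two terms of Eq. (S3) differs from $Z$ by an exponentially small amount.

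For the last term, note that $z$ and $\Theta$ depend on the cluster only through $\eta$ and $z(0)$. Its average is therefore $\mathbb E[\Phi(\Theta)\dot\Theta]$, where $\Phi(\theta)=\mathbb E[f(\theta)\,|\,z(0)]$.

We claim that $\Phi(\theta)\to0$ as $\theta\to\infty$, for almost every $z(0)$. By Fejér's theorem and bounded convergence, it suffices to treat one Fourier term $f_je^{2\pi ij\theta/k}$ with $j\neq0$. Given $z(0)$, the variable $1/k$ has a density, so the Riemann–Lebesgue lemma applies.

Put $\Phi_L=\sup_{\theta\ge L}|\Phi(\theta)|$ and $\Theta_L=\min(\Theta,L)$. Then
$$\int_t^{t+1}\mathbb E\big[|\Phi(\Theta)|\dot\Theta\big]\le C\,\mathbb E\big[\Theta_L(t+1)-\Theta_L(t)\big]+\mathbb E\Big[\Phi_L\int_t^{t+1}\operatorname{Im}z(\eta_p,t')\,dt'\Big].$$
The first term vanishes as $t\to\infty$, because $\Theta_L$ is monotone and bounded. The second is at most $C\,\mathbb E\Phi_L$, which vanishes as $L\to\infty$. This proves (b).

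## III. Noisy clusters: proof of Theorem 3

Let $|I|\le A$ with $A\ge1$, and write $w=x+iy$. Equation (11) is a locally Lipschitz ODE for continuous functions on $\operatorname{supp}\mu$. The quantity $H=(|w|^2+1)/y$ satisfies
$$\dot H\le\frac{2x(F-1)}y+\Delta,\qquad \frac{2|x|}y\le H. \tag{S7}$$
Hence the solution continues as long as $r$ stays bounded.

Let $\log B(t)$ be the hyperbolic diameter of the set of components. By Eq. (S1) it does not increase. Every component satisfies $B^{-1}\le y/(\pi r)\le B$. By Harnack's inequality, the ratio of $\rho$ to any component also lies between $B^{-1}$ and $B$.

### A. A criterion for relaxation

*If $\kappa B^2<\pi^2$ at some time, the cluster relaxes.* This includes (a).

Take that time as the origin. Choose $\lambda\in(0,1]$ such that $\kappa r^2\le(1-\lambda^2)y^2$ from then on. After replacing $y$ by $\lambda y$ and $\Delta$ by $\lambda\Delta$, each component obeys $\dot w=w^2+F+i\Delta$ with some real $F\le A$.

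Suppose the solution ends at a finite time $T$. Consider a final interval of length at most $\pi/(4\sqrt A)$. If $x\le0$ somewhere in it, then $\dot x\le x^2+A$ keeps $x\le\sqrt A$ up to $T$, so $y$ is bounded. Otherwise $x>0$ throughout, and Eq. (S7) gives $\dot H\le AH+\Delta$. In both cases $r$ is bounded, a contradiction.

Next, the angle $\arg(w+i)\in(0,\pi)$ obeys
$$\frac d{dt}\arg(w+i)=y-1+\frac{\Delta x-(F-1)(y+1)}{|w+i|^2}\ge y-1-A-\Delta.$$
So $\int_0^ty\le\pi+Ct$, and the Cauchy–Schwarz inequality gives $\int_0^ty^{-1}\ge t^2/(\pi+Ct)$. By Eq. (S1), applied to the original components, $B\to1$ exponentially.

### B. A noiseless reference cluster

The shift by $b$ changes none of $p$, $B(0)$ and $r_0=r(0)$. Let a tilde denote the cluster with the same initial density and the same total input $F(t)$, but with $\Delta=0$. It obeys Eqs. (4) in the form
$$\dot{\tilde n}=\tilde r,\qquad\dot{\tilde r}=2\tilde r\tilde v,\qquad\dot{\tilde v}=\tilde v^2-p(\tilde n)\tilde r^2+I+\kappa r^2,$$
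with $\tilde v(0)=b+O(1)$.

The flow $G_t$ is a hyperbolic isometry, and $G_t^{-1}w(t)$ moves with hyperbolic speed $\Delta/y$. So the distance between corresponding components $w$ and $\tilde w$ is at most
$$d(t)=\frac{B(0)\Delta}\pi\int_0^t\frac{dt'}{r},\qquad\text{and hence}\qquad e^{-d}\le\frac r{\tilde r}\le e^{d}. \tag{S8}$$

### C. Blow-up for $\kappa>\kappa_c$

Let $\psi_0>0$ be the periodic solution of Eq. (5) at $\kappa_c$, and put $\xi=\tilde v-\tilde r\,\psi_0'(\tilde n)/\psi_0(\tilde n)$. The computation behind Eq. (7) gives
$$\dot\xi=\xi^2+I+\kappa r^2-\kappa_c\tilde r^2,\qquad \frac d{dt}\log\frac{\tilde r}{\psi_0(\tilde n)^2}=2\xi.$$
Let $d_*=\frac12\log(\kappa/\kappa_c)$. Take $b$ so large that $\xi(0)=b+O(1)$ exceeds $\sqrt{2A}$.

While $d\le d_*$ we have $\dot\xi\ge\xi^2/2$, so this stage lasts at most a time $2/\xi(0)$. During it $\xi>0$, so $\tilde r$ and $r$ are bounded below independently of $b$. By Eq. (S8), $d=O(1/b)$, and for large $b$ it never reaches $d_*$. The solution must therefore end by the time $2/\xi(0)$, which means that $r$ is unbounded.

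### D. Relaxation for $0<\kappa<\kappa_c$

We show that the cluster survives its first volley, and that it then becomes nearly Lorentzian.

*The volley.* Fix $\kappa_1\in(\kappa,\kappa_c)$, and now let $d_*=\frac12\log(\kappa_1/\kappa)$. Let $(0,t_1)$ be the maximal interval on which the solution exists with $d<d_*$ and $\tilde r>r_0$. It is nonempty for large $b$. On it we regard $\chi=\tilde r^{1/2}$ as a function of $s=\tilde n$. Then $\chi'=\tilde v/\chi$ and
$$\chi''+Q\chi=I\chi^{-3},\qquad Q=p-\kappa r^2/\tilde r^2\in[p-\kappa_1,\,p].$$
The right-hand side is bounded by $Ar_0^{-3/2}$.

Beyond this interval set $Q=p-\kappa_1$. Let $S$ solve $S''+QS=0$ with initial data $(0,1)$. Equation (5) is oscillatory at $\kappa_1$, so by Sturm comparison the first positive zero $\nu$ of $S$ is bounded independently of $b$. On $[0,\nu+1]$, wherever $\chi$ is defined, Gronwall's inequality gives the uniform estimates
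$$|S|+|S'|\ge c,\qquad |S''|\le C,\qquad \chi=\beta S+O(1),\qquad\chi'=\beta S'+O(1),$$
where $\beta=\tilde v(0)/\sqrt{r_0}$ is of order $b$.

The first two estimates imply $S\ge c\min(s,\nu-s)$ on $[0,\nu]$, and $S\le-c(s-\nu)$ on a fixed interval beyond $\nu$. Since $\chi\ge\sqrt{r_0}$, the stage ends at some $s\le\nu+O(1/b)$, and
$$t_1=\int\frac{ds}{\chi^2}=O(1/b).$$
Thus $d(t_1)=O(1/b)<d_*$. Also $r$ is bounded on $[0,t_1)$, so the solution continues past $t_1$. The stage therefore ends because $\tilde r(t_1)=r_0$. At that point $\chi'\le0$ and $S=O(1/b)$, so $|S'|\ge c$. Hence $\tilde v(t_1)\le-cb$.

*After the volley.* Expanding the tails of the mixture shows that $\tilde v$ is a weighted mean of the numbers $\operatorname{Re}\tilde w$. At $t_1$, all the points $w$ and $\tilde w$ lie within a bounded hyperbolic distance of one another, at heights comparable to $r_0$. So every component satisfies $y(t_1)\le Y$ and $x(t_1)\le-1/(2\tau_0)$, with $Y$ independent of $b$ and $\tau_0=C/b$.

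Put $\tau=t-t_1+\tau_0$. While all $x\le0$ and $\tau\le1$, we have $y\le Y+\Delta$. Hence $F\le A_1$ for some $A_1\geq1$ independent of $b$. The function $-1/(2\tau)$ is a supersolution of $\dot x=x^2+A_1$ for $\tau\le\tau_1=1/(2\sqrt{A_1})$. So the solution exists up to $\tau_1$, with $x\le-1/(2\tau)$.

It follows that $d(\tau y)/d\tau\le\Delta\tau$. Thus $y\le(Y+\Delta)\tau$ for $\sqrt{\tau_0}\le\tau\le\tau_1$, and
$$\int_{\tau_0}^{\tau_1}\frac{d\tau}{y}\ge\frac{\log(\tau_1/\sqrt{\tau_0})}{Y+\Delta}\to\infty\qquad(b\to\infty).$$
By Eq. (S1), the value of $B$ at $\tau_1$ tends to 1. Since $\kappa<\kappa_c\le\pi^2$, the criterion of Sec. III A applies for large $b$. This completes (b).

### E. Mixtures with an arbitrarily low edge

Write $W=\cot\alpha(s)$, so that $ds=P\,d\alpha$. The Liouville substitution $\psi=P^{1/2}U(\alpha)$ turns Eq. (5) into
$$U_{\alpha\alpha}+(1-\kappa P^2)U=0.$$
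At $\kappa_c$ there is a $\pi$-periodic solution. Normalized by $\int_0^\pi U^2=1$, it satisfies
$$\int_0^\pi U_\alpha^2+\kappa_c\int_0^\pi P^2U^2=1.$$

Take the equal mixture of the Lorentzians $w=\pm1+i\varepsilon$. As $\varepsilon\to0$, the integral of $P^2$ diverges on every neighborhood of $\alpha=\pi/4$ and of $\alpha=3\pi/4$.

Suppose $\kappa_c$ stayed bounded away from zero along a sequence $\varepsilon\to0$. A subsequence of the functions $U$ would then converge uniformly to a limit with $\int U^2=1$ and $\int U_\alpha^2\le1$ that vanishes at both points. But Wirtinger's inequality on the two arcs of length $\pi/2$ gives $\int U_\alpha^2\ge4$, a contradiction. So $\kappa_c\to0$, and (c) follows from (b). ∎
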